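# Corecursive Evidence without Corecursive Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The corecursive resolution of Fu, Komendantskaya, Schrijvers and Pond extracts two things from a simple loop: a coinductive lemma, and a finite evidence term that unfolds to the infinite resolution. We show that the evidence can exist when no lemma does. For λ-free evidence, atomic lemmas always suffice. However, a three-clause program has a query with exactly the evidence of the first simple loop of Fu et al., and with no proof in their guarded type system, whatever first-order (∀, ⇒) lemmas are used. Such a query exists for every non-regular simple-loop evidence term in which no constant is repeated.

With two iteration points, no sound effective calculus closes the gap. For one fixed evidence term, it is $\Pi^0_1$-complete whether the term unfolds to the resolution of a given query, even for four-clause programs with linear heads. For linear heads and simple-loop evidence, this problem is decidable.

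**Keywords:** Horn Clause Logic, Corecursive Resolution, Type Class Evidence, Observational Equivalence, Incompleteness.

## 1 Introduction

Type class resolution proves a constraint from Horn clauses and records the clauses it uses. This record, the *evidence*, is later run as a program. If resolution diverges, the compiler needs a finite term that generates the infinite record. Fu et al. [7] obtain such terms from coinductive lemmas. Their first example beyond cycle detection is the program $\Phi_Q$:

$$
\begin{array}{l}
\kappa_S : (Q\,(S\,(G\,x)),\ Q\,x)\Rightarrow Q\,(S\,x)\\
\kappa_G : Q\,x\Rightarrow Q\,(G\,x)\\
\kappa_Z : Q\,Z
\end{array}
$$

The query $Q\,(S\,Z)$ follows from the lemma $Q\,x\Rightarrow Q\,(S\,x)$, with evidence

$$e_Q=(\mu\alpha.\lambda\beta.\ \kappa_S\,(\alpha\,(\kappa_G\,\beta))\,\beta)\ \kappa_Z .$$

Their main theorem [7, Theorem 2] says that every *simple loop* yields a provable lemma whose evidence is observationally equivalent to the resolution. They propose to extend the theorem to more general loops, and to admit intuitionistic formulas as lemmas.

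The best possible outcome would be completeness relative to evidence: whenever some evidence term of the calculus unfolds to the resolution of a query, some lemma proves the query. The usual appeal to Turing completeness does not exclude this. In a direct simulation the clause names spell out the computation, so there need not be any finite evidence.

Now consider the program $\Phi_{\mathit{Half}}$:

$$
\begin{array}{l}
\kappa_S : (P\,(S\,(S\,x)),\ R\,x\,x\,Z)\Rightarrow P\,x\\
\kappa_G : R\,x\,y\,(S\,z)\Rightarrow R\,(S\,(S\,x))\,(S\,y)\,z\\
\kappa_Z : R\,Z\,y\,y
\end{array}
$$

Write $n$ for $S^n Z$. The query $P\,Z$ visits $P\,0,P\,2,P\,4,\ldots$, and each side goal succeeds:

$$R\ 2n\ 2n\ 0\ \to^*\ \kappa_G^n\,(R\ 0\ n\ n)\ \to\ \kappa_G^n\,\kappa_Z .$$

So its evidence is again the unfolding of $e_Q$. Nevertheless, we will see that no first-order lemma proves it. The example raises three questions.

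*1. Which evidence guarantees a lemma?* In Section 3 we show by anti-unification that λ-free evidence does. This covers all regular evidence trees, even when no atom is ever repeated.

*2. Does the evidence of a simple loop guarantee a lemma, if we allow intuitionistic formulas?* It does not. In Section 4 we prove that $P\,Z$ is underivable in the strongest system of [7]. Among simple-loop evidence terms without repeated constants, exactly the regular ones guarantee a proof.

*3. Can a stronger calculus be complete relative to evidence?* No sound effective calculus can. In Section 5 we prove this using one fixed term with two iteration points, a case that [7] leaves aside. For programs with linear heads, checking simple-loop evidence is decidable, while checking this term is not.

Sections 6 and 7 discuss earlier work and the remaining questions. The longer proofs are in the appendices.

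## 2 Preliminaries: Evidence Trees and Proofs

As in [7], terms are applicative, $t::=x\mid K\mid t\,t'$, and an atom is a predicate applied to terms.

**Definition 1 (Program).** A *program* $\Phi$ is a finite set of clauses $\kappa:D_1,\ldots,D_n\Rightarrow H$ with distinct names. Every variable of a clause occurs in its head $H$, and no two heads have a common instance. A head is *linear* if no variable occurs twice in it. A *query* is a ground atom.

The resolution tree of a query $A$ has root $A$. A node $\sigma H$ has children $\sigma D_1,\ldots,\sigma D_n$. A node that matches no head is *stuck*, and $A$ is *valid* if no node is stuck. Each ground atom heads at most one ground instance of a clause, so validity is membership in the greatest Herbrand model.

Evidence terms are $e::=\kappa\mid\alpha\mid e\,e'\mid\lambda\alpha.e\mid\mu\alpha.e$. We write $[\![e]\!]$ for the tree of constants obtained from $e$ by outermost β-reduction and unfolding of μ, when this tree exists. A tree is *regular* if it has finitely many distinct subtrees.

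**Definition 2 (Description).** The *evidence tree* of a valid query $A$ is its resolution tree with each atom replaced by the name of the clause applied to it. A term $e$ *describes* $A$ if $A$ is valid and $[\![e]\!]$ is its evidence tree.

This is the limit form of the observational equivalence of [7], which compares finite prefixes of the two trees.

**Definition 3 (Provability [7, Appendix B]).** Formulas are $F::=A\mid F\Rightarrow F'\mid\forall x.F$. Clauses are read as closed, curried formulas. A context $\Delta$ consists of $\Phi$ and assumptions $\alpha:F$. The rules are:

$$
\frac{(a:F)\in\Delta}{\Delta\vdash a:F}\,(\mathrm{Assump})\qquad
\frac{\Delta\vdash e:F'\Rightarrow F\quad\Delta\vdash e':F'}{\Delta\vdash e\,e':F}\,(\mathrm{App})\qquad
\frac{\Delta,\alpha:F'\vdash e:F}{\Delta\vdash\lambda\alpha.e:F'\Rightarrow F}\,(\mathrm{Abs})
$$

$$
\frac{\Delta\vdash e:F\quad x\notin \mathrm{FV}(\Delta)}{\Delta\vdash e:\forall x.F}\,(\mathrm{Gen})\qquad
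\frac{\Delta\vdash e:\forall x.F}{\Delta\vdash e:[t/x]F}\,(\mathrm{Inst})\qquad
\frac{\Delta,\alpha:F\vdash e:F\quad \mathrm{HNF}(e)}{\Delta\vdash\mu\alpha.e:F}\,(\mathrm{Mu})
$$

The guard $\mathrm{HNF}(e)$ requires $e=\lambda\underline\alpha.\kappa\,\underline e$ for a clause name $\kappa$. A query $A$ is *provable* if $\Phi\vdash e:A$ for some $e$.

This system contains corecursive resolution and its extension to intuitionistic formulas [7, Appendix B]. Lemmas may be nested, may have any order, and may mention new constants and predicates.

**Definition 4 (Two Classes of Evidence).** In both classes, each constant has as many arguments as its clause has premises.

- *λ-free evidence* is a closed term of the grammar $e::=\alpha\mid\kappa\,\underline e\mid\mu\alpha.\kappa\,\underline e$.
- *Simple-loop evidence* is a term
$$(\mu\alpha.\lambda\beta_1\ldots\beta_n.\ \mathcal C[\alpha\,f_1\cdots f_n])\ g_1\cdots g_n .$$
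Here $\mathcal C$ is a one-hole context headed by a constant and built from constants and the $\beta_i$. Each $f_i$ is built from constants and $\beta_i$, and each $g_i$ from constants alone. Each $\beta_i$ occurs both in $\mathcal C$ and in $f_i$.

The λ-free terms denote exactly the regular trees. Simple-loop evidence is the shape produced by [7, Theorem 2] when the premises of the lemma have finite evidence.

## 3 Regular Evidence

Take the clause $\kappa:P\,(S\,x)\,(S\,x)\Rightarrow P\,x\,x$ and the query $P\,Z\,Z$. No atom recurs, yet $\mu\alpha.\kappa\,\alpha$ describes the query. Anti-unifying all the atoms at which $\kappa$ is applied gives the lemma $P\,x\,x$. This recipe works for every λ-free term.

**Theorem 1 (Completeness for Regular Evidence).** Let $e$ be λ-free evidence.

1. If $e$ describes $A$, then $\Phi\vdash e:A$, and every coinductive hypothesis can be taken to be the universal closure of an atom.
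2. It is decidable, given $\Phi$, $A$ and $e$, whether $e$ describes $A$.

The proof is in Appendix A.

## 4 Evidence of Simple Loops

Since $P\,Z$ is valid, the greatest Herbrand model cannot show that it is unprovable. We build a structure in which its resolution gets stuck after a nonstandard number of steps. The truth value of an atom will be its distance from the stuck node.

**Definition 5 (Ranked Model).** A *ranked structure* consists of a set $\mathbb D$ interpreting the term constants and application, a linear order $W$ with greatest element $\infty$, and a rank $\rho(A)\in W$ for each atom over $\mathbb D$. We extend ranks to formulas over $\mathbb D$ by

$$
\rho(F'\Rightarrow F)=\begin{cases}\infty&\text{if }\rho(F')\le\rho(F)\\ \rho(F)&\text{otherwise,}\end{cases}
\qquad
\rho(\forall x.F)=\min_{a\in\mathbb D}\rho([a/x]F),
$$

and we require that all these minima exist. The structure is a *ranked model* of $\Phi$ if, in every instance of a clause over $\mathbb D$, either the head has rank $\infty$ or some premise has smaller rank than the head.

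**Lemma 1 (Soundness).** A provable query has rank $\infty$ in every ranked model of $\Phi$.

The proof is in Appendix B. Note that $W$ need not be well founded. Only the sets of ranks that formulas can define need least elements.

Let $\mathbb K$ be an ordered field with a positive infinitesimal $\eta$. Let $\mathbb G=\mathbb K\times\mathbb Z$ be the additive group with the lexicographic order. Identify $n\in\mathbb Z$ with $(0,n)$, and take residues modulo an integer in the second coordinate. Put

$$N=(1,0),\qquad\psi(t,k)=((1+\eta)t,\ k).$$

Then $\psi$ is an automorphism of the ordered group, it fixes the integers, and $\psi^{-1}(N)<N$. Define a slightly skewed tent map on $\mathbb G$:

$$
\tau(y)=\begin{cases}2y-2N&\text{if }y\ge N\\ 2N-2\psi(y)&\text{if }y<N.\end{cases}
$$

To see why this map is relevant, consider the ordinary resolution of $R\ 2n\ 2n\ 0$. Every atom $R\,x\,y\,z$ in it satisfies $x=2y-2n=2n-2z$. Thus $y$ and $z$ descend the two branches of a tent map and meet when $x=0$. Under the skewed map they will miss each other.

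**Definition 6 (Constructible Relation).** A subset of $\mathbb G$ is *tame* if it is a finite union of sets, each the intersection of a residue class with an interval whose endpoints lie in $\mathbb G\cup\{\pm\infty\}$. An *expression* has the form $\tau^a(x)+c$ with $a\in\mathbb N$ and $c\in\mathbb Z$. A *basic condition* is either $x\in V$ with $V$ tame, or $s\le s'$ for expressions in two distinct variables. A relation is *constructible* if it is a Boolean combination of basic conditions.

**Lemma 2 (Quantifier Elimination).** Every relation that is first-order definable with parameters from constructible relations is constructible. In particular, every such subset of $\mathbb G$ is tame.

The proof is in Appendix C. A nonempty bounded tame set has a least and a greatest element, which will supply the minima.

**Theorem 2 (Unprovability).** For $\Phi_{\mathit{Half}}$, the query $P\,Z$ is described by $e_Q$, but there is no term $e$ with $\Phi_{\mathit{Half}}\vdash e:P\,Z$.

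*Proof.* We checked the first claim in Section 1. For the second, we construct a ranked model.

*Terms.* Let $\mathbb D=\{a\in\mathbb G:a\ge-1\}$. Interpret $Z$ as $0$ and every other constant as $-1$. The application of $a$ to $b$ is $b+1$ if $a=-1$ and $b\ge0$, and is $-1$ otherwise. Hence $S\,b=b+1$ for $b\geq 0$, and $S\,(-1)=-1$.

*Ranks.* Let $E$ be the set of even elements of $[0,2N]$. The order $W$ consists of symbols $r_x$ for $x\in E$ in increasing order of $x$, then symbols $p_x$ in decreasing order of $x$, then $\infty$:

$$r_0<r_2<\cdots<r_{2N}<p_{2N}<\cdots<p_2<p_0<\infty .$$

For $x\in E$ put

$$y_x=N+x/2,\qquad z_x=\psi^{-1}(N-x/2).$$

We have $0\le z_x<N\le y_x$, and these are the two preimages of $x$ under $\tau$. Set

$$\rho(P\,x)=p_x,\qquad\rho(R\ x\ y_x\ z_x)=r_x\qquad(x\in E).$$

All other atoms, including those with new predicates, have rank $\infty$.

*The minima exist.* We show by induction on $F$, with free variables $\underline v$, that its rank is always defined and that the relations

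$$\{(\underline v,x):\rho(F)=r_x\},\qquad\{(\underline v,x):\rho(F)=p_x\}$$

are constructible.

The sets $\mathbb D$ and $E$, the order, and the graphs of application and $\tau$ are constructible. Lemma 2 therefore gives the claim for atoms. It also gives the step for implication, since ranks are compared by comparing their letters and subscripts.

For $\forall v.F$, fix the other variables and let $v$ range over $\mathbb D$. Let $V_r$ and $V_p$ be the sets of $x$ for which $r_x$, respectively $p_x$, is attained. By Lemma 2 they are tame subsets of $E$. The least rank attained is $r_{\min V_r}$ if $V_r\neq\emptyset$. Otherwise it is $p_{\max V_p}$ if $V_p\ne\emptyset$, and otherwise it is $\infty$. This description is first order, so Lemma 2 completes the induction.

*The clauses hold.* Consider an instance whose head has rank below $\infty$.

- For $\kappa_S$, the head is $P\,x$ with $x\in E$. If $x<2N$, the first premise has rank $p_{x+2}<p_x$. If $x=2N$, then $y_x=2N$ and $z_x=0$, so the second premise has rank $r_{2N}<p_{2N}$.
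- For $\kappa_G$, the arguments of the head are nonnegative, so $x,y,z\ge0$. Hence $x+2\in E$, $y+1=y_{x+2}$ and $z=z_{x+2}$. It follows that $x\in E$, $y=y_x$ and $z+1=z_x$. The premise has rank $r_x<r_{x+2}$.
- For $\kappa_Z$ there is no such instance, because $y_0=N\neq\psi^{-1}(N)=z_0$.

Finally, $\rho(P\,Z)=p_0<\infty$, and Lemma 1 applies. ∎

The loop $P\,x\to\kappa_S\,(P\,(S\,(S\,x)))\,(R\,x\,x\,Z)$ has one iteration point and a normal context, and all side goals of $P\,Z$ terminate. It lacks just one property of a simple loop, namely that each side goal reduces to the previous one. Theorem 2 shows that this property cannot be replaced by its effect on the evidence.

The construction is not tied to $e_Q$. The next theorem applies, for instance, to the evidence for perfect trees that serves as the running example of [7].

**Theorem 3 (Dichotomy).** Let $e$ be simple-loop evidence in which no constant occurs twice. The following are equivalent.

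1. For every program, every query described by $e$ is provable.
2. $[\![e]\!]$ is regular.

The proof is in Appendix D.

## 5 Loops with Two Iteration Points

Theorem 2 concerns one type system, and one could answer it by adding arithmetic to that system. With a second recursive call, no such repair is complete. Let

$$e_2=(\mu\alpha.\lambda\beta.\ \kappa\ \beta\ (\alpha\,(\kappa_0\,\beta))\ (\alpha\,(\kappa_1\,\beta)))\ \kappa_Z .$$

Corecursive resolution does produce this term. It proves $Q\,(S\,Z)$, through the lemma $Q\,x\Rightarrow Q\,(S\,x)$, from the clauses

$$\kappa:(Q\,x,\ Q\,(S\,(G_0\,x)),\ Q\,(S\,(G_1\,x)))\Rightarrow Q\,(S\,x),\qquad\kappa_i:Q\,x\Rightarrow Q\,(G_i\,x),\qquad\kappa_Z:Q\,Z .$$

We will hide an arbitrary computation behind the same evidence.

**Definition 7 (Queue Machine).** A *queue machine* $\mathcal M$ has states $1,\ldots,m$ and an initial word $w_0\in\{0,1\}^*$. For each state $q$ and bit $a$, it has a next state $\delta(q,a)$ and a word $o(q,a)\in\{0,1\}^*$. It starts in $(1,w_0)$, steps from $(q,aw)$ to $(\delta(q,a),\,w\,o(q,a))$, and halts when the word is empty.

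Halting is $\Sigma^0_1$-complete, by the standard simulation familiar from Post's tag systems (see [11]). The machine rotates a padded, block-coded Turing tape through its queue, and erases the queue if the Turing machine stops.

Write $(t,t')$ for $\mathit{Pair}\ t\ t'$, with components numbered $0$ and $1$. For a word $w$, define a term in which the path $w$ leads to $x$ and every side branch is $u$:

$$\epsilon\langle x,u\rangle=x,\qquad(0w)\langle x,u\rangle=(w\langle x,u\rangle,\ u),\qquad(1w)\langle x,u\rangle=(u,\ w\langle x,u\rangle).$$

**Definition 8 (The Program $\Phi_{\mathcal M}$).** Let $t_{q,a}=o(q,a)\langle x_{\delta(q,a)},u\rangle$. The clauses are

$$
\begin{array}{ll}
\kappa: & (L\ s\ (w_0\langle x_1,u\rangle),\\
& \ \ T\,(G_0\,s)\,(u,u)\ t_{1,0}\cdots t_{m,0},\\
& \ \ T\,(G_1\,s)\,(u,u)\ t_{1,1}\cdots t_{m,1})\ \Rightarrow\ T\ s\ u\ x_1\cdots x_m\\
\kappa_0: & L\,s\,x\Rightarrow L\,(G_0\,s)\,(x,y)\\
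\kappa_1: & L\,s\,y\Rightarrow L\,(G_1\,s)\,(x,y)\\
\kappa_Z: & L\,Z\,(x,y)
\end{array}
$$

and the query is $A_{\mathcal M}=T\ Z\ (Z,Z)\ Z\cdots Z$.

The predicate $T$ enumerates all words $s$. For each one it builds a tree whose distinguished path is what the machine would write if it read $s$. The predicate $L$ then follows the path $s$ in this tree. It reaches the end of the distinguished path only if reading catches up with writing. Until then, the choice of clause depends on $s$ alone.

**Lemma 3.** If $\mathcal M$ runs forever, then $e_2$ describes $A_{\mathcal M}$. If $\mathcal M$ halts, then $A_{\mathcal M}$ is not valid.

*Proof.* Identify a word $s=a_1\cdots a_n$ with the term $G_{a_1}(\cdots(G_{a_n}Z))$. Define

$$U_0=(Z,Z),\quad U_{k+1}=(U_k,U_k),\qquad X_q(\epsilon)=Z,\quad X_q(as)=o(q,a)\langle X_{\delta(q,a)}(s),U_{|s|}\rangle .$$

The $T$-nodes of the resolution tree are $T\ s\ U_{|s|}\ X_1(s)\cdots X_m(s)$, one for each word $s$. The children of this node are the side goal $L\ s\ (w_0\langle X_1(s),U_{|s|}\rangle)$ and the $T$-nodes for $0s$ and $1s$.

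Say that $s$ *fits* $t$ if selecting the components $a_1,\ldots,a_n$ of $t$ in turn is possible and ends at a pair. If so, $L\,s\,t$ succeeds with evidence $\kappa_{a_1}(\cdots(\kappa_{a_n}\kappa_Z))$, as $e_2$ prescribes. If not, it gets stuck. Every word of length at most $k$ fits $U_k$.

Call $t$ a *$(q,w,s)$-term* if the path $w$ in $t$ leads to $X_q(s)$ and every side branch along this path is some $U_k$ with $k\ge|s|$. The side goal for $s$ contains a $(1,w_0,s)$-term. Unfolding the definition of $X_q$ shows:

$$\text{every }(q,w',as')\text{-term is a }(\delta(q,a),\,w'o(q,a),\,s')\text{-term.}\tag{$*$}$$

Let $t$ be a $(q,w,s)$-term. We prove two claims by induction on $s$.

*If $\mathcal M$ runs forever from $(q,w)$, then $s$ fits $t$.* The word $w$ is nonempty, say $w=bw'$, so $t$ is a pair. This settles $s=\epsilon$. Let $s=as'$. If $a\ne b$, component $a$ of $t$ is some $U_k$ with $k\ge|s|$, and $s'$ fits it. If $a=b$, that component is a $(q,w',as')$-term. By $(*)$, the induction hypothesis applies to the next configuration of $\mathcal M$.

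*If $\mathcal M$ halts from $(q,w)$ after reading exactly $s$, then $s$ does not fit $t$.* If $s=\epsilon$, then $w=\epsilon$ and $t=Z$. If $s=as'$, then $w=aw'$, and we apply $(*)$ and the induction hypothesis to component $a$.

The lemma follows by taking $(q,w)=(1,w_0)$. ∎

**Theorem 4 (No Effective Completion).**

1. Given a four-clause program with linear heads and a query, it is $\Pi^0_1$-complete whether the fixed term $e_2$ describes the query.
2. Consider any calculus whose provable pairs $(\Phi,A)$ are all valid and form a recursively enumerable set. It fails to prove infinitely many pairs $(\Phi_{\mathcal M},A_{\mathcal M})$ described by $e_2$.

*Proof.* A disagreement with $[\![e_2]\!]$ appears at a finite depth, so the problem is in $\Pi^0_1$. Lemma 3 gives hardness.

A calculus as in (2) proves $A_{\mathcal M}$ only when $\mathcal M$ runs forever. If it missed only finitely many of these pairs, we could add them and enumerate the non-halting machines. ∎

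Part 2 covers equality axioms, type families and higher-order quantification, as long as the extension is sound and effective. The term $e_2$ differs from simple-loop evidence only in calling $\alpha$ twice, and this difference is essential for part 1.

**Theorem 5 (One Iteration Point).** Given a program with linear heads, a query $A$ and simple-loop evidence $e$, it is decidable whether $e$ describes $A$.

The proof is in Appendix E.

## 6 Related Work

*Incompleteness of corecursive resolution.* Fu et al. [7] suggest that a non-looping query, $D\,Z\,Z$, lies beyond their lemmas. Farka, Komendantskaya and Hammond [5] prove the Horn calculus sound and use that query for incompleteness. Fu [6] treats it with second-order types. Its evidence is an aperiodic sequence, which no simple loop produces. In Theorem 2 the calculus already produces the correct evidence for another program, and first-order lemmas of every order are excluded.

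*Coinductive proof systems.* Coinductive uniform proofs [1, 8] allow richer hypotheses, and [8] notes that Turing completeness limits every sound calculus. Theorem 4 shows that the limit remains when the entire evidence tree is fixed. Komendantskaya, Rozplokhas and Basold [9] show that some queries need a cut, whereas our queries are not helped by one. Dagnino, Ancona and Zucca [4] prove completeness for regular derivations, which contain finitely many atoms. Theorem 1 requires regularity of the clause names only, and rests on Plotkin's anti-unification [14].

*Nonstandard countermodels.* Ranked models combine the truth functions of Gödel logic with the step-counting view of guardedness behind Nakano's modality [12]. Berardi and Tatsuta [2] use a nonstandard model with quantifier elimination to separate inductive from cyclic proofs. Meir [10] perturbs a function on a discrete order so that the pigeonhole principle fails while definable completeness survives. Section 4 follows this general method. Its last elimination step is Cooper's [3]. The particular task here is to find a structure that refutes a program with prescribed evidence.

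*Program analysis and recursion schemes.* Reps [15] proves data-dependence analysis undecidable by interleaving calls and returns with constructors and selectors. Lemma 3 also exploits two interleaved stacks. In our reduction the control tree is fixed, and every selector must succeed on a finite term along every path, including paths that encode no computation. Xiao and Sun [16] prove that tree equivalence of higher-order recursion schemes is undecidable. Theorem 4 instead compares a Horn program with one fixed first-order scheme.

## 7 Conclusion and Future Work

Completeness relative to evidence holds for regular evidence. In the guarded first-order system of [7], it fails for every non-regular simple-loop term without repeated constants. With two iteration points, it fails for every sound effective calculus. An extension of the observational equivalence theorem that also delivers a lemma must therefore restrict how atoms evolve. Conditions on these evidence terms alone are not enough.

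**Future Work.** Two questions about repeated variables remain open. The program $\Phi_{\mathit{Half}}$ has one non-linear head, and we do not know whether Theorem 2 has a counterpart with linear heads. We also do not know whether Theorem 5 holds for arbitrary heads.

## A Proof of Theorem 1

We regard application as a binary function symbol. An atom has finitely many generalisations up to renaming. So a nonempty set $\mathcal A$ of ground atoms with the same predicate has a *minimal* common generalisation $B$, meaning that no proper instance of $B$ generalises all of $\mathcal A$. Let $\Theta$ be the set of substitutions $\theta$ on the variables of $B$ with $\theta B\in\mathcal A$.

**Lemma 4.** Let $C$ be an atom whose variables occur in $B$. If $\theta C$ is an instance of $C'$ for every $\theta\in\Theta$, then $C$ is an instance of $C'$.

*Proof.* Minimality gives two facts about the variables of $B$:

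- (a) For each $x$, the terms $\theta x$ do not all have the same root symbol.
- (b) For $x\neq y$, some $\theta$ has $\theta x\ne\theta y$.

It follows by induction that terms $s,t$ over these variables are equal if $\theta s=\theta t$ for all $\theta$. Indeed, (b) treats two variables, (a) excludes a variable against a non-variable, and two non-variables have the same root and are compared argument by argument.

Now descend through $C'$ from the root. By (a), each non-variable position of $C'$ carries the same symbol in $C$. Two occurrences of a variable of $C'$ correspond to subterms of $C$ that agree under every $\theta$, and so are equal. Hence $C$ matches $C'$. ∎

Let $o$ range over the occurrences of constants in $e$. Each subterm generated by the grammar has a head occurrence; for a variable, take the head of the body of its binder. Write $o\cdot i$ for the head of the $i$-th argument of $o$. Every node of $[\![e]\!]$ is a copy of some $o$, and its $i$-th child is a copy of $o\cdot i$.

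An *annotation* assigns an atom $B_o$ to each $o$ so that:

- $A$ is an instance of the atom assigned to the head of $e$;
- if $o$ names the clause $D_1,\ldots,D_n\Rightarrow H$, then $B_o=\sigma H$ for some $\sigma$, and each $\sigma D_i$ is an instance of $B_{o\cdot i}$.

Suppose an annotation exists. By induction on depth, the atom at each copy of $o$ is an instance of $B_o$, and is therefore resolved by the clause that $o$ names. So $e$ describes $A$.

Conversely, suppose $e$ describes $A$. Let $\mathcal A_o$ be the nonempty set of atoms at copies of $o$, and let $B_o$ be a minimal common generalisation. Lemma 4, with $C=B_o$ and $C'=H$, gives $B_o=\sigma H$. The variables of $\sigma D_i$ occur in $B_o$, and $\theta B_o\in\mathcal A_o$ implies $\theta\sigma D_i\in\mathcal A_{o\cdot i}$. By Lemma 4 again, $\sigma D_i$ is an instance of $B_{o\cdot i}$. Thus an annotation exists.

For part 1, give each subterm with head $o$ the universal closure of $B_o$ as its type. Variables are typed by Assump, applications of constants by Inst, App and Gen, and fixed points by Mu. Gen is allowed because all assumptions are closed.

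For part 2, each $o$ has a copy at depth at most $|e|$. Run resolution to that depth, and reject if it disagrees with $[\![e]\!]$. Otherwise each $B_o$ must generalise a known atom. This leaves finitely many candidate annotations, which we check. ∎

## B Proof of Lemma 1

Write $w\prec w'$ if $w<w'$ or $w'=\infty$. For formulas over $\mathbb D$, define $w\Vdash F$ as follows:

- $w\Vdash A$ if $w\prec\rho(A)$;
- $w\Vdash F'\Rightarrow F$ if $\min(w,\rho(F'))\Vdash F$;
- $w\Vdash\forall x.F$ if $w\Vdash[a/x]F$ for all $a$.

This relation is preserved when $w$ decreases. In a ranked model, $\infty\Vdash F$ for every clause $F$.

We first show by induction on $F$ that

$$w\Vdash F\quad\text{implies}\quad w\prec\rho(F).\tag{$\dagger$}$$

For atoms this is the definition. For $\forall$ it holds because the minimum is attained. For $F'\Rightarrow F$, the only case to check is $\rho(F)<\rho(F')$. The induction hypothesis then gives $\min(w,\rho(F'))<\rho(F)$, and so $w<\rho(F)$.

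Now take a derivation of $\Phi,\Gamma\vdash e:F$. Under an assignment of the free term variables, let $\gamma$ be the least rank of a formula in $\Gamma$, or $\infty$ if $\Gamma$ is empty. We prove, by induction on the derivation and for all assignments:

- (i) $\gamma\le\rho(F)$;
- (ii) if $\mathrm{HNF}(e)$, then $\gamma\Vdash F$.

*Assump.* For a variable, (i) is immediate and (ii) is vacuous. For a clause, (ii) was noted above and (i) follows by $(\dagger)$.

*App and Abs.* Claim (i) follows from the equivalence of $\min(\gamma,\rho(F'))\le\rho(F)$ and $\gamma\le\rho(F'\Rightarrow F)$. If $e\,e'$ is in head normal form, then so is $e$. Hence $\gamma\Vdash F'\Rightarrow F$, and since $\gamma\le\rho(F')$ by (i), we get $\gamma\Vdash F$. If $\lambda\alpha.e$ is in head normal form, then so is $e$, and (ii) follows from the definition of $\Vdash$.

*Gen and Inst.* Both claims follow from the definitions for $\forall$. In Gen, $\gamma$ does not depend on the generalised variable.

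*Mu.* Claim (ii) is vacuous. The premise is in head normal form, so (ii) for the premise and $(\dagger)$ give $\min(\gamma,\rho(F))\prec\rho(F)$. Therefore $\rho(F)=\infty$ or $\gamma<\rho(F)$, which proves (i).

The lemma is (i) with $\Gamma$ empty. ∎

## C Proof of Lemma 2

**Conditions in one variable.** Tame sets form a Boolean algebra. Call a map *affine* if it has the form

$$(t,k)\mapsto(\lambda t,\ell k)+g,$$

where $g\in\mathbb G$, $\ell$ is a nonzero integer, and $\lambda\in\mathbb K$ has the same sign as $\ell$.

Affine maps preserve tameness under both image and preimage. To see this, factor such a map into a positive scaling of the first coordinate, multiplication by $|\ell|$, possibly a negation, and a translation. All but the multiplication are monotone bijections that permute residue classes. Multiplication by $\ell>0$ sends $[a,b]\cap(r+m\mathbb G)$ onto $[\ell a,\ell b]\cap(\ell r+\ell m\mathbb G)$. It pulls a residue class back to a finite union of residue classes. It pulls intervals back to intervals, because $\ell x\le(t,k)$ holds exactly when $x\le(t/\ell,\lfloor k/\ell\rfloor)$.

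By induction on $a$, the set $\mathbb G$ splits into finitely many tame pieces on each of which $\tau^a$ agrees with an affine map having $\ell=\pm2^a$ and $\lambda-\ell$ infinitesimal or zero. So $\tau^a$ also preserves tameness under image and preimage. In particular, $s\in V$ is a tame condition for every expression $s$ and tame set $V$.

A comparison $\tau^a(x)+c\le\tau^b(x)+c'$ is tame as well. If $a=b$, its truth value is constant. If $a\ne b$, take a common refinement of the two partitions and consider the difference of the two sides on each piece. Its coefficient $\ell=\pm2^a\pm2^b$ is nonzero, and its coefficient $\lambda$ is infinitely close to $\ell$, so has the same sign. The difference is therefore affine, and the comparison is tame.

**Projection.** Equality and singletons are constructible, so it suffices to prove closure under projection. The negation of $s\le s'$ is $s'+1\le s$. Hence we need only eliminate $\exists x$ from a conjunction of basic conditions.

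A condition linking $x$ to another variable can be written as

$$\tau^a(x)\bowtie\tau^b(y)+c,\qquad{\bowtie}\in\{\le,\ge\}.$$

Call $a$ its *level*. We claim that it is a positive Boolean combination of tame conditions and conditions of level $a+1$. Put $u=\tau^a(x)$ and $v=\tau^b(y)$, and distinguish the following cases, all of which are specified by tame conditions.

- If $u,v\ge N$, then $u\bowtie v+c$ is equivalent to $\tau(u)\bowtie\tau(v)+2c$.
- If $u,v<N$, it is equivalent to $\tau(v)-2c\bowtie\tau(u)$. This holds because $y\mapsto2N-2\psi(y)$ is strictly decreasing on all of $\mathbb G$ and $\psi(c)=c$.
- Suppose exactly one of $u,v$ is below $N$. If either lies outside $[N-|c|,N+|c|]$, then $|u-v|>|c|$, and the truth value depends only on which of them is below $N$. Otherwise there are finitely many possible pairs $(u,v)$, each specified by tame conditions on $x$ and $y$.

Apply the claim repeatedly and distribute $\exists x$ over disjunctions. We may then assume that all linking conditions have the same level $a$. The part involving $x$ now reads

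$$\exists x\in V.\ \bigwedge_i\tau^a(x)\bowtie_i s_i,\qquad\text{that is,}\qquad\exists w\in\tau^a(V).\ \bigwedge_i w\bowtie_i s_i .$$

The set $\tau^a(V)$ is tame. After splitting it, we are left with formulas $\exists w.\,\theta(w)$, where $\theta$ consists of one congruence modulo some $m$ and finitely many non-strict bounds. Each bound is an expression or an element of $\mathbb G$.

If there is no lower bound, the formula is true. Otherwise it is equivalent to the disjunction of $\theta(l+h)$ over all lower bounds $l$ and all $0\le h<m$. By the one-variable facts above, each disjunct is constructible. ∎

## D Proof of Theorem 3

Use the notation of Definition 4. If $f_i=\beta_i$ for all $i$, then $e$ has the same unfolding as the λ-free term $\mu\alpha.([\underline g/\underline\beta]\mathcal C)[\alpha]$. Both statements hold, by Theorem 1.

Otherwise $[\![e]\!]$ has finite subtrees of unbounded size, so it is not regular. We construct an unprovable query that $e$ describes. Label the nodes of $\mathcal C$, of the non-variable $f_i$, and of the $g_i$ with atoms as follows.

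- The root of $\mathcal C$ gets $P\,x$, and its hole gets $P\,(S\,(S\,x))$.
- Suppose $f_i\ne\beta_i$. Each $\beta_i$ in $\mathcal C$ gets $R_i\,x\,x\,Z$. The root of $f_i$ gets $R_i\,(S\,(S\,x))\,(S\,y)\,z$, and each $\beta_i$ in $f_i$ gets $R_i\,x\,y\,(S\,z)$. The root of $g_i$ gets $R_i\,Z\,y\,y$.
- Suppose $f_i=\beta_i$. Each $\beta_i$ in $\mathcal C$ and the root of $g_i$ get the same fresh nullary atom.
- Every other constant gets its own fresh predicate, applied to the variables in the root label of its term.

Each constant occurs once, so it determines one clause. The head is its label, and the premises are the labels of its children. These clauses form a program, and the calculation of Section 1 shows that $e$ describes $P\,Z$.

Fix $i$ with $f_i\neq\beta_i$. Interpret terms, $P$ and $R_i$ as we interpreted terms, $P$ and $R$ in Theorem 2. Let $d$ bound the depths of $\mathcal C$ and $f_i$. Immediately below each rank $w\ne\infty$, insert new ranks $w^{1}>\cdots>w^{d}$.

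Suppose that, under some assignment, the root of $\mathcal C$ or of $f_i$ has rank $w\ne\infty$. The proof of Theorem 2 identifies a leaf of smaller rank. In $\mathcal C$ it is the hole if $x<2N$, and a fixed occurrence of $\beta_i$ if $x=2N$. In $f_i$ it is a fixed occurrence of $\beta_i$. Give the intermediate atom at depth $j$ on the path to this leaf the rank $w^{j}$. No conflict arises, since each intermediate atom determines its node and the assignment. All remaining atoms get rank $\infty$.

Every clause instance whose head has rank below $\infty$ now has a premise of smaller rank. The ranks below $\infty$ form finitely many families, each monotone in an index $x\in E$, and they are assigned by constructible relations. The induction in Theorem 2 therefore shows that all minima exist: take the least rank attained in each family, and then the least of these. Since $\rho(P\,Z)=p_0$, the query is unprovable by Lemma 1. ∎

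## E Proof of Theorem 5

Represent a node of $[\![e]\!]$ by the word $\kappa_1i_1\cdots\kappa_di_d\,\kappa$. It lists the constants and child indices on the path to the node, followed by the node's own constant.

**Detecting a mismatch.** Consider a pushdown automaton that reads such a word backwards. It guesses a non-variable position $p$ in the head of $\kappa$, remembers the symbol $h$ found there, and stores $p$ on its stack. On reading $\kappa_ji_j$, it examines the $i_j$-th premise $D$ of $\kappa_j$.

- If $p=p'p''$ and $D$ has a variable $x$ at $p'$, it replaces $p'$ by the position of $x$ in the head of $\kappa_j$ and continues.
- Otherwise it ignores the remaining input, and accepts exactly when $D$ does not have the symbol $h$ at $p$.

If the second case never occurs, it accepts exactly when $A$ does not have $h$ at the final $p$. Each step inspects a bounded part of the stack.

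Suppose resolution does apply $\kappa_1,\ldots,\kappa_d$ along the path. Then a guess is accepted exactly when the atom reached lacks $h$ at the guessed position. Since heads are linear, some guess is accepted exactly when that atom fails to match the head of $\kappa$.

So if $e$ describes $A$, no node word is accepted. If it does not, the word of a shallowest disagreeing node is accepted.

**The node words.** A path in $[\![e]\!]$ first passes some number $k$ of times from the root of $\mathcal C$ to its hole. It may then end at a constant of $\mathcal C$. Otherwise it enters some $\beta_i$ and passes $l$ times from the root of $f_i$ to an occurrence of $\beta_i$. It then ends at a constant of $f_i$ with $l<k$, or at a constant of $g_i$ with $l=k$.

Insert a marker $\uparrow$ after each pass to the hole, and a marker $\downarrow$ after each pass through $f_i$. The marked node words form a union of three languages. Each is a regular language, restricted by at most one comparison between the numbers of the two markers.

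Context-free languages are effectively closed under reversal, insertion of markers and intersection with regular languages. By Parikh's theorem [13], the letter-count vectors of a context-free language form an effectively computable semilinear set. We can therefore decide whether one of the three languages contains a marked version of an accepted word. ∎
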